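\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{Pure Synergy Beyond the XOR Gate:\\ Sign Reversal and Intractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The support of a joint distribution can force the sign of its co-information. A finite system is purely synergistic when this sign is never positive. Down and Mediano showed that XOR is the only non-trivial two-input gate of this kind, and expected an algebraic description of all fixed-parity systems. We list the purely synergistic systems of three variables, and show that in four variables pure synergy is determined by finitely many forbidden subsystems. We then prove that this picture breaks down. There are constants $n_0$ (large, and not computed here) and $\delta>0$ such that, for every $n\geq n_0$, the minimal forbidden subsystems have unbounded size, and it is NP-hard to distinguish a purely synergistic system of $n$ variables from one whose co-information can reach $\delta$. The main tool is a sign reversal theorem, which turns a class of entropy inequalities, including those of Shannon and Han, into equivalent statements of pure synergy.
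\end{abstract}

\section{Introduction}

The co-information of several random variables is the central region of their $I$-diagram \cite{mcgill,bell,yeung}. It can take either sign. For three variables, partial information decomposition reads it as redundancy minus synergy \cite{williams}, and negative values are commonly taken as a mark of \textbf{synergy} in larger systems too. It is therefore natural to ask when structure alone guarantees synergy, whatever the probabilities may be.

Down and Mediano \cite{ideals} posed this question using their logarithmic decomposition of entropy \cite{logdec}. They attach an ideal to each co-information and call a system \textbf{fixed-parity} if the measure of its ideal never changes sign. Generators whose degrees have both parities rule this out, while a suitable expansion into principal ideals guarantees it. With these two tests they single out XOR among the gates $Z=f(X,Y)$. They leave the general case open, with the expectation that properties of the ideal will settle it.

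Other work on support conditions concerns the opposite sign. Kaced, Romashchenko and Vereshchagin \cite{krv} give a condition that forces $I(X;Y;Z)\geq0$, and Romashchenko and Zimand \cite{rz} treat covers by rectangles. The complexity of information inequalities has been studied when the inequality is the input \cite{akns,hannula}. Here the inequality is fixed, and the input is the support.

We show that the answer for synergy depends on the number of variables. With three variables there is a short list, and with four there is a finite set of obstructions. From some fixed number of variables onwards there is no finite set of obstructions, and recognising pure synergy is coNP-hard, even with a constant margin. Unless $\mathrm{NP}=\mathrm{coNP}$, no description by short, efficiently checkable algebraic certificates can then exist.

The main difficulty is a shortage of examples. Classical inequalities supply many co-informations that are never negative, but do not directly supply ones that are never positive. We give a construction that reverses the sign of such an inequality, and prove that it preserves truth in both directions.

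Appendix \ref{APP_Background} recalls the facts about the measure that we use. The proofs are collected in appendix \ref{APP_Proofs}. Logarithms are natural unless a value is given in bits.

\begin{example}
\label{EX_Polygon}
Take the vertices and edges of a polygon as outcomes. Let $J$ be generated by the triples consisting of an edge and two vertices, not both on that edge. All generators have degree three, so the degree test of \cite{ideals} is silent.

For the triangle, $\mu(J)\approx0.047$ bits when each edge is four times as likely as each vertex. For the square, $\mu(J)\approx-0.18$ bits under the uniform distribution, and no distribution makes it positive. Section \ref{SEC_Reversal} shows that this last statement is equivalent to the inequality $I(X;Y)\geq0$ for two bits.
\end{example}

Section \ref{SEC_Few} treats three and four variables. Section \ref{SEC_Reversal} develops sign reversal, and section \ref{SEC_Many} applies it to larger systems.

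\section{Pure Synergy in Few Variables}
\label{SEC_Few}

\begin{definition}
A \textbf{system} is a list of variables $X_1,\ldots,X_n$, that is, of partitions of a finite outcome space $\Omega$. A \textbf{subsystem} is its restriction to a subset of $\Omega$. The system is \textbf{purely synergistic} if
\begin{equation}
I=I(X_1;\ldots;X_n)\leq0
\end{equation}
for every probability distribution on $\Omega$.
\end{definition}

This is the negative fixed parity of \cite{ideals}, with the identically zero case included. As the input to an algorithm, a system is the table of values of its variables.

An \textbf{atom} is a subset of $\Omega$ with at least two outcomes, and its \textbf{degree} is its size. The \textbf{ideal} $J$ of a system consists of the atoms on which no variable is constant. Its minimal members are its \textbf{generators}, and $I=\mu(J)$ for the measure $\mu$ of \cite{logdec}.

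If two outcomes differ in every variable, the uniform distribution on them has $I=\log2$. In a purely synergistic system, therefore, any two outcomes agree somewhere. For three variables nothing more is needed.

\begin{theorem}
\label{THM_Three}
A system $\Omega\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$ is purely synergistic if and only if any two of its outcomes agree in some coordinate. This happens exactly when one of the following holds:
\begin{enumerate}
\item some variable is constant;
\item there is a triple with which every outcome agrees in at least two coordinates;
\item up to relabelling, $\Omega$ is the XOR gate.
\end{enumerate}
\end{theorem}

With four variables the condition is no longer sufficient, as the outcomes $1000,0100,0010,0001$ show. Pure synergy is nevertheless still a local property.

\begin{theorem}
\label{THM_Four}
There is a constant $N_0$ such that a system of four variables is purely synergistic if and only if all its subsystems with at most $N_0$ outcomes are. In particular, pure synergy in four variables is decidable in polynomial time.
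\end{theorem}

The constant does not depend on the alphabets. To see that locality eventually fails, we need a much larger supply of purely synergistic systems.

\section{Reversing the Sign of an Inequality}
\label{SEC_Reversal}

\subsection{Line systems and their reversals}

For a vector $p$ of non-negative masses, write $p_S$ for its restriction to $S$ and $p(S)$ for the total mass of $S$. With $\phi(x)=x\log x$, the \textbf{loss} of $p$ is
\begin{equation}
L(p)=\phi\Big(\sum_\tau p_\tau\Big)-\sum_\tau\phi(p_\tau).
\end{equation}
This is the total mass times the entropy of the normalised vector.

\begin{definition}
A \textbf{line system} is a finite set $T$ of points with a non-empty family $\LL$ of subsets, called \textbf{lines}. Each line has at least two points, and two lines share at most one. The \textbf{excess} of $p\in[0,\infty)^T$ is
\begin{equation}
\Gamma(p)=\sum_{\ell\in\LL}L(p_\ell)-L(p).
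\end{equation}
The line system is \textbf{valid} if $\Gamma(p)\leq0$ for all $p$.
\end{definition}

\begin{example}
The rows and columns of a grid form a valid line system, because $H(Y|X)+H(X|Y)\leq H(X,Y)$. The edges of the cube $\{0,1\}^k$ form a valid line system by Han's inequality \cite{han}
\begin{equation}
\label{EQ_Han}
\sum_iH(U_i\mid U_j:j\neq i)\leq H(U_1,\ldots,U_k),
\end{equation}
and their excess is zero at the uniform distribution. The edges of a triangle are not valid.
\end{example}

In what follows we describe a variable by listing some of its blocks. Every outcome not listed forms a block by itself.

\begin{definition}
The \textbf{reversal} of $(T,\LL)$ has outcome space $T\cup C$, where $C$ contains one \textbf{auxiliary outcome} $o_\ell$ for each line. Its variables are
\begin{itemize}
\item $X_0$, with block $T$;
\item $X_\tau$ for each $\tau\in T$, with block $\{\tau\}\cup C$;
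\item $Y_\ell$ for each $\ell\in\LL$, with block $\ell\cup\{o_\ell\}$.
\end{itemize}
\end{definition}

Its co-information is expressed through the function
\begin{equation}
E_c(p)=\sum_\tau L(p_\tau,c)-L\Big(\sum_\tau p_\tau,\,c\Big),
\end{equation}
which increases from $0$ to $L(p)$ as $c$ runs from $0$ to $\infty$.

\begin{proposition}
\label{PROP_Formula}
The ideal of the reversal is generated by the degree three atoms $\{\tau,\tau',o_\ell\}$ with $\{\tau,\tau'\}\not\subseteq\ell$. If $T$ carries masses $p$, and $o_\ell$ has mass $c_\ell$, then
\begin{equation}
\label{EQ_Formula}
I=\sum_{\ell\in\LL}E_{c_\ell}(p_\ell)-E_c(p),\qquad c=\sum_\ell c_\ell.
\end{equation}
\end{proposition}

When the auxiliary masses are large, \eqref{EQ_Formula} is close to $\Gamma(p)$. Pure synergy, however, is a statement about all masses, and the auxiliary ones may be small or very unequal. The next theorem shows that they can never produce a new violation.

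\begin{theorem}[Sign reversal]
\label{THM_Reversal}
A line system is valid if and only if its reversal is purely synergistic.
\end{theorem}

The two systems of example \ref{EX_Polygon} are the reversals of the triangle and of the $2\times2$ grid.

\subsection{A comparison theorem}

To prove theorem \ref{THM_Reversal} we put a price $\lambda>0$ on auxiliary mass, and set
\begin{equation}
h_\lambda(p)=\max_{c\geq0}\,\big(E_c(p)-\lambda c\big).
\end{equation}
This is a deformation of the loss, which it recovers as $\lambda\to0$. We show that the deformation can be undone on all subsets at once, by changing the masses.

\begin{theorem}[Comparison]
\label{THM_Comparison}
Let $|T|\geq2$, $p\in(0,\infty)^T$ and $\lambda>0$. There is $p'\in(0,\infty)^T$ with
\begin{equation}
L(p')=h_\lambda(p)\quad\text{and}\quad L(p'_S)\geq h_\lambda(p_S)\ \text{ for all }S\subseteq T.
\end{equation}
\end{theorem}

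The vector $p'$ does not depend on a choice of lines. A distribution with positive co-information in a reversal thus yields a vector of positive excess, and what we know about that vector can be carried back to the distribution. The next section relies on this.

\section{Pure Synergy in Many Variables}
\label{SEC_Many}

We first construct a line system that only just fails to be valid. A \textbf{$k$-cube} in a line system is a set of points, labelled by $\{0,1\}^k$, whose cube edges are all lines.

\begin{lemma}
\label{LEM_Critical}
For all $k,M\geq1$ there is a line system, with a family of disjoint $k$-cubes, such that:
\begin{enumerate}
\item $\Gamma(p^*)>0$ for some positive vector $p^*$;
\item whenever $p$ is positive and $\Gamma(p)>0$, at least $M$ of the cubes $Q$ satisfy
\begin{equation}
\label{EQ_GoodCube}
\min_Qp\geq\Gamma(p)/4,\qquad\max_Qp\leq36\min_Qp.
\end{equation}
\end{enumerate}
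\end{lemma}

When $M$ is large, a small relative loss on every cube is enough to cancel the excess. We create such losses by giving each point an internal state and testing the states along the edges of the cubes.

\begin{definition}
A \textbf{test} on a finite set $V$ consists of two maps $\alpha,\beta:V\to W$ into a finite set, and two \textbf{marked} sets $A,B\subseteq V$. Its \textbf{defect} at distributions $u,u'$ on $V$ is
\begin{multline}
\label{EQ_Defect}
\sum_{w\in W}\big|u(\alpha^{-1}w)-u'(\beta^{-1}w)\big|\\
+\sum_{w\in W}\min\big\{u(A\cap\alpha^{-1}w),\,u'(B\cap\beta^{-1}w)\big\}.
\end{multline}
\end{definition}

The first sum expresses linear equations. The second says that, for each $w$, one of two masses should vanish.

\begin{definition}
Assign tests on $V$ to some two-point lines of $(T,\LL)$, each taken in a fixed order. The \textbf{split reversal} is obtained from the reversal in two steps.

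First replace each point $\tau$ by the set $\{\tau\}\times V$, in the outcome space and in every listed block. Then, for each tested line $\ell=(\tau,\tau')$, replace $o_\ell$ in $C$ by outcomes $o_{\ell,w}$, $w\in W$, and put
\begin{equation}
K_{\ell,w}=(\{\tau\}\times\alpha^{-1}w)\cup(\{\tau'\}\times\beta^{-1}w)\cup\{o_{\ell,w}\}.
\end{equation}
Replace $Y_\ell$ by two variables, one with the blocks $K_{\ell,w}\setminus(\{\tau\}\times A)$ and one with the blocks $K_{\ell,w}\setminus(\{\tau'\}\times B)$.
\end{definition}

A split reversal has at most $1+|T|+2|\LL|$ variables, however large $V$ is. Given positive masses on it, let $p_\tau$ be the mass of $\{\tau\}\times V$ and $u_\tau$ the conditional distribution on $V$. For a tested line $\ell=(\tau,\tau')$, let $d_\ell$ be the defect at $u_\tau,u_{\tau'}$.

\begin{lemma}
\label{LEM_Split}
A split reversal has the following properties.
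\begin{enumerate}
\item Its ideal is generated in degree three.
\item If some $u$ gives every test zero defect at $u,u$, then every value of the co-information of the reversal is also attained by the split reversal.
\item For any positive masses there is $\lambda>0$ with
\begin{equation}
\label{EQ_SplitBound}
I\leq\sum_{\ell\in\LL}\big(h_\lambda(p_\ell)-\sigma_\ell\big)-h_\lambda(p),
\end{equation}
where $\sigma_\ell=0$ on untested lines, and on tested lines
\begin{equation}
\label{EQ_Sigma}
\sigma_\ell=\frac{h_\lambda(1,1)}{128}\,\frac{(\min_\ell p)^3}{(\max_\ell p)^2}\,d_\ell^{\,3}.
\end{equation}
\end{enumerate}
\end{lemma}

A bounded number of tests can express that a graph of bounded degree has a large independent set. This leads to our main result.

\begin{theorem}[Pure synergy is intractable]
\label{THM_Hard}
There are constants $n_0$ and $\delta>0$ such that, for every $n\geq n_0$, it is NP-hard to distinguish between
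\begin{enumerate}
\item systems of $n$ variables with $I\geq\delta$ for some distribution, and
\item purely synergistic systems of $n$ variables.
\end{enumerate}
This holds even for systems whose ideal is generated in degree three.
\end{theorem}

\begin{corollary}
\label{COR_Certificates}
Let $n\geq n_0$. Unless $\mathrm{NP}=\mathrm{coNP}$, neither pure synergy nor fixed parity of $n$-variable systems can be characterised by certificates of polynomial length that are checkable in polynomial time.
\end{corollary}

The construction also shows, with no complexity assumption, that theorem \ref{THM_Four} fails in a strong form.

\begin{corollary}
\label{COR_Nonlocal}
There is $\varepsilon>0$ with the following property. For every $n\geq n_0$ there are arbitrarily large systems $\Omega$ of $n$ variables which are not purely synergistic, although every subsystem with at most $\varepsilon|\Omega|$ outcomes is.
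\end{corollary}

\begin{remark}
For fixed $n$ and ideals generated in degree three, the margin in theorem \ref{THM_Hard} cannot grow with $|\Omega|$. Indeed, fix an outcome, and let $\Theta$ be the index of the first variable in which a random outcome agrees with it. Given $\Theta$, some variable is constant, so the conditional co-information is zero. Conditioning lowers each joint entropy by at most $\log n$, and hence $|I|\leq2^{n-1}\log n$.
\end{remark}

\section{Conclusion}

The rigidity that isolates the XOR gate is a feature of small systems. It persists as an explicit list for three variables and as a finite set of obstructions for four. With more variables, every valid line system gives rise to a purely synergistic one. From a fixed number of variables onwards, pure synergy is neither local nor, unless $\mathrm{P}=\mathrm{NP}$, efficiently recognisable.

We have not located the transition. Our $n_0$ depends on the constants of the PCP theorem and is very large, and the cases $5\leq n<n_0$ remain open. We have also not listed the obstructions for four variables. Finally, theorem \ref{THM_Comparison} applies to any inequality bounding a non-negative combination of the losses of subsets by the total loss, so it may have uses beyond fixed parity.

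\begin{thebibliography}{99}

\bibitem{akns} M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo and D. Suciu. Decision problems in information theory. arXiv:2004.08783, 2020.

\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3):501--555, 1998.

\bibitem{bell} A. J. Bell. The co-information lattice. In \emph{Proc. ICA}, 2003.

\bibitem{kernel} M. Ca{\l}czy\'nska-Kar{\l}owicz. Theorem on families of finite sets. \emph{Bull. Acad. Polon. Sci.}, 12:87--89, 1964.

\bibitem{cce} E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19:373--405, 2009.

\bibitem{logdec} K. J. A. Down and P. A. M. Mediano. A logarithmic decomposition and a signed measure space for entropy. arXiv:2409.03732, 2024.

\bibitem{ideals} K. J. A. Down and P. A. M. Mediano. Algebraic representations of entropy and fixed-parity information quantities. arXiv:2409.04845, 2024.

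\bibitem{sunflower} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35:85--90, 1960.

\bibitem{gg} O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. Syst. Sci.}, 22(3):407--420, 1981.

\bibitem{han} T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 36(2):133--156, 1978.

\bibitem{hannula} M. Hannula. Information inequality problem over set functions. In \emph{Proc. ICDT}, 2024. arXiv:2309.11818.

\bibitem{krv} T. Kaced, A. Romashchenko and N. Vereshchagin. A conditional information inequality and its combinatorial applications. arXiv:1501.04867.

\bibitem{mcgill} W. J. McGill. Multivariate information transmission. \emph{Psychometrika}, 19:97--116, 1954.

\bibitem{py} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43(3):425--440, 1991.

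\bibitem{rz} A. Romashchenko and M. Zimand. On a conditional inequality in Kolmogorov complexity and its applications in communication complexity. arXiv:1905.00164, 2019.

\bibitem{williams} P. L. Williams and R. D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

\bibitem{yeung} R. W. Yeung. A new outlook on Shannon's information measures. \emph{IEEE Trans. Inf. Theory}, 37(3):466--474, 1991.

\end{thebibliography}

\clearpage
\appendices

\section{Background on the measure}
\label{APP_Background}

Let $p$ be a vector of non-negative masses on $\Omega$. The measure of \cite{logdec} gives an atom $W$ the value
\begin{equation}
\mu(W)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\phi(p(U)).
\end{equation}
This is an iterated difference of $\phi$, so for positive masses it has sign $(-1)^{|W|}$. By M\"obius inversion, the atoms contained in a set $S$ have total measure $L(p_S)$. For a probability vector, $H(X)$ is therefore the measure of the atoms on which $X$ is not constant, and inclusion--exclusion gives
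\begin{equation}
I=\sum_{\varnothing\neq R\subseteq\{1,\ldots,n\}}(-1)^{|R|+1}H(X_i:i\in R)=\mu(J).
\end{equation}

The measure is continuous and homogeneous of degree one in $p$. We use $I=\mu(J)$ for unnormalised masses as well. To prove pure synergy it suffices to consider strictly positive masses.

We also need a \textbf{merging identity}. Let $U_1,\ldots,U_j$ be disjoint, with $j\geq2$. The atoms that lie in their union and meet every $U_i$ have the same total measure as one atom with masses $p(U_1),\ldots,p(U_j)$. To see this, apply inclusion--exclusion to the losses of the unions of the $U_i$. The terms coming from individual outcomes cancel because $j\geq2$. For $j=2$ the total is $L(p(U_1),p(U_2))$.

\section{Proofs for Results}
\label{APP_Proofs}

\subsection*{Proof of Theorem \ref{THM_Three}}
\begin{proof}
We have seen that pairwise agreement is necessary. Assume it, and suppose that no variable is constant. Let $W$ be a generator of $J$, so that $|W|\geq3$. For each $\omega\in W$ some variable is constant on $W\setminus\{\omega\}$. These variables are distinct, since otherwise one would be constant on $W$. Hence $W=\{100,010,001\}$ after relabelling.

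An outcome that agrees somewhere with each of these three either has two zeros or equals $111$. If $111\notin\Omega$ we are in case 2. If $111\in\Omega$, every outcome contains a $1$, so $\Omega=W\cup\{111\}$, which is XOR.

It remains to check the sign. In case 1, $I=0$. In case 2, let $U_i$ be the set of outcomes that differ from the given triple in coordinate $i$. The ideal consists of the atoms meeting all three $U_i$. By the merging identity, $I$ is the third difference of $\phi$ with steps $p(U_1),p(U_2),p(U_3)$, based at the mass of the triple. It is non-positive because $\phi'''<0$.

Case 3 is proved in \cite{ideals}. Directly, $I=L(p)-\sum_{i<j}L(p_i,p_j)$, where $L(p)=\sum_jL(p_1+\cdots+p_{j-1},p_j)$. The function $L(\cdot,p_j)$ is concave and vanishes at zero, so it is subadditive, and $I\leq0$.
\end{proof}

\subsection*{Proof of Theorem \ref{THM_Four}}
\begin{proof}
We may assume that any two outcomes agree somewhere. We show that every value of $I$ is then attained on boundedly many outcomes.

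Regard an outcome as a set of four \emph{symbols}, each a variable together with its value. By a classical lemma \cite{kernel}, there is a set $K$ of boundedly many symbols such that any two outcomes, equal or not, share a symbol in $K$. We recall the argument. Shrink the sets for as long as they remain non-empty and pairwise intersecting. The final family has no sunflower with five petals, since its core would meet every member and allow further shrinking. The family therefore has bounded size \cite{sunflower}, and we let $K$ be its union.

The \emph{type} of an outcome is its intersection with $K$. Let $t$ be the number of types. Let $J_0$ consist of the atoms whose outcomes have no common symbol in $K$. Membership in $J_0$ depends only on the types that an atom meets, and requires at least two of them. By the merging identity, the atoms of $J_0$ inside a set $D$ have measure $F(\bar p_D)$. Here $\bar p_D\in\R^t$ lists the mass of each type in $D$, and $F$ is one fixed homogeneous function.

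For a symbol $w\notin K$, let $\Omega_w$ be the set of outcomes containing it. Call $w$ \emph{active} if $\Omega_w\in J_0$. We claim that the sets $\Omega_w$ of active symbols are disjoint. Otherwise some outcome may be written $(0,0,w',w)$ with $w,w'$ active. Every outcome shares one of its two zeros, as a symbol of $K$. Both zeros lie in $K$, or else one symbol of $K$ would be common to all outcomes and nothing would be active. As $w$ and $w'$ are active, there are outcomes $(x,0,\cdot,w)$ and $(0,y,w',\cdot)$ with $x,y\neq0$. These share no symbol of $K$, a contradiction.

The ideal $J$ is obtained from $J_0$ by removing the atoms inside the sets $\Omega_w$. By the claim,
\begin{equation}
I=F(\bar p_\Omega)-\sum_{w\text{ active}}F(\bar p_{\Omega_w}).
\end{equation}
Apply Carath\'eodory's theorem for cones to the vectors $(\bar p_{\Omega_w},F(\bar p_{\Omega_w}))\in\R^{t+1}$. It lets us rescale the masses of the active sets so that the sum of these vectors is unchanged and at most $t+1$ of them are non-zero. In each surviving set, and in the complement of all active sets, move the mass of each type onto one outcome. Neither $I$ nor the total mass has changed, and at most $t(t+2)$ outcomes carry mass.

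Up to relabelling there are finitely many systems of four variables on at most $N_0$ outcomes. An algorithm can compare each small subsystem with this fixed table.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_Formula}}
\begin{proof}
Let $J_0$ be the ideal of $X_0$ and the $X_\tau$. It consists of the atoms that meet $C$ and contain at least two points. The atoms meeting both $T$ and $C$ have measure $L(p(T),c)$. Those among them whose only point is $\tau$ have measure $L(p_\tau,c)$. Hence $\mu(J_0)=-E_c(p)$.

To obtain $J$ we remove the atoms of $J_0$ inside the blocks $\ell\cup\{o_\ell\}$. These collections are disjoint, since each atom in them contains exactly one auxiliary outcome. By the same calculation their measures are $-E_{c_\ell}(p_\ell)$. This gives \eqref{EQ_Formula}.

The stated triples lie in $J$. Conversely, take an atom of $J$. If it has two auxiliary outcomes, choose any two of its points. They cannot lie on both of the corresponding lines. If its only auxiliary outcome is $o_\ell$, choose a point off $\ell$ and any second point. In both cases the atom contains a stated triple.
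\end{proof}

\subsection*{Proof of Theorem \ref{THM_Reversal}}
\begin{proof}
If $\Gamma(p)>0$, then \eqref{EQ_Formula} is positive once all $c_\ell$ are large.

Conversely, take positive masses and let $\lambda=\partial_cE_c(p)$. By \eqref{EQ_Lambda} below, $\lambda>0$ and $E_c(p)$ is concave in $c$. Thus $E_c(p)=h_\lambda(p)+\lambda c$. Also $E_{c_\ell}(p_\ell)\leq h_\lambda(p_\ell)+\lambda c_\ell$ for each line. With $p'$ from theorem \ref{THM_Comparison},
\begin{equation}
I\leq\sum_\ell h_\lambda(p_\ell)-h_\lambda(p)\leq\Gamma(p'),
\end{equation}
which is non-positive for a valid line system.
\end{proof}

\subsection*{Proof of Theorem \ref{THM_Comparison}}
\begin{proof}
Sets with fewer than two points give $0\geq0$. Let $|S|\geq2$, put $m=p(S)$ and $s_\tau=p_\tau/m$, and let $\Ex_S$ denote the average over $S$ with weights $s_\tau$.

\emph{Step 1: derivatives.} Differentiation gives
\begin{align}
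\Lambda_S(c):=\partial_cE_c(p_S)&=\sum_{\tau\in S}\log\Big(1+\frac{p_\tau}c\Big)-\log\Big(1+\frac mc\Big)\notag\\
&=\int_0^{m/c}\frac u{1+u}\,\xi_S(u)\,du,\label{EQ_Lambda}
\end{align}
where $\xi_S(u)=\Ex_S\frac{1-s_\tau}{1+us_\tau}$ is positive and decreasing. So $\Lambda_S$ has negative derivative and decreases from $\infty$ to $0$. The maximum defining $h_\lambda(p_S)$ is attained at the unique $c_S$ with $\Lambda_S(c_S)=\lambda$, which is smooth in $(p,\lambda)$. It follows that
\begin{equation}
\label{EQ_Envelope}
\partial_\lambda h_\lambda(p_S)=-c_S,\qquad\partial_{p_\tau}h_\lambda(p_S)=-\log q^S_\tau,
\end{equation}
where
\begin{equation}
\label{EQ_q}
q^S_\tau=\frac{p_\tau(m+c_S)}{m(p_\tau+c_S)},\qquad1-q^S_\tau=\frac{c_S(m-p_\tau)}{m(p_\tau+c_S)}.
\end{equation}
Write $c=c_T$ and $q_\tau=q^T_\tau$.

\emph{Step 2: the key inequality.} We claim that
\begin{equation}
\label{EQ_Key}
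\sum_{\tau\in S}\frac{p_\tau}{p(T)}\,\frac{\log q^S_\tau}{\log q_\tau}\leq\frac{c_S}c .
\end{equation}
For $S=T$ this is an equality. Otherwise scale so that $p(T)=1$. Then
\begin{equation}
\label{EQ_Difference}
\Lambda_T(c)-\Lambda_S(c)=\sum_{\tau\notin S}\log\Big(1+\frac{p_\tau}c\Big)-\log\frac{1+c}{m+c}.
\end{equation}
The sum is at least $\log(1+(1-m)/c)$, so this difference is non-negative. Hence $c_S\leq c$, and \eqref{EQ_q} gives $q^S_\tau\geq q_\tau$. Since $-\log q/(1-q)$ decreases on $(0,1)$,
\begin{equation}
\frac{\log q^S_\tau}{\log q_\tau}\leq\rho_\tau:=\frac{1-q^S_\tau}{1-q_\tau}\leq1.
\end{equation}
This proves \eqref{EQ_Key} when $c_S\geq mc$.

Suppose that $c_S<mc$. Put $u_0=m/c$, $u_1=1/c$ and $u_2=m/c_S$, so that $u_0<u_1<u_2$. We have $\Lambda_S(c_S)=\lambda=\Lambda_T(c)$. Using $\log(1+x)\leq x$ on the sum in \eqref{EQ_Difference}, we obtain
\begin{align}
\int_{u_0}^{u_2}\frac{u\,\xi_S(u)}{1+u}\,du&\leq u_1-u_0-\log\frac{1+u_1}{1+u_0}\notag\\
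&=\int_{u_0}^{u_1}\frac u{1+u}\,du.
\end{align}
As $\xi_S$ decreases and $u/(1+u)$ increases, $\xi_S(u_2)\leq(u_1-u_0)/(u_2-u_0)$. After multiplication by $m(c-c_S)/c_S$, this reads $\Ex_S\psi_\tau\leq0$, where
\begin{equation}
\psi_\tau=(c-c_S)\frac{m-p_\tau}{p_\tau+c_S}-(1-m).
\end{equation}
On the other hand, \eqref{EQ_q} gives
\begin{align}
\frac c{c_S}\sum_{\tau\in S}p_\tau\rho_\tau&=\Ex_S\frac{(m-p_\tau)(p_\tau+c)}{(p_\tau+c_S)(1-p_\tau)}\notag\\
&=1+\Ex_S\frac{\psi_\tau}{1-p_\tau}.
\end{align}
Now $\psi_\tau$ is a decreasing function of $p_\tau$, and $1/(1-p_\tau)$ is an increasing one. By Chebyshev's sum inequality the last average is at most $\Ex_S\psi_\tau\cdot\Ex_S(1-p_\tau)^{-1}\leq0$. This proves \eqref{EQ_Key}.

\emph{Step 3: a flow.} Starting from the given $p$ and $\lambda$, decrease $\lambda$ and let the masses follow
\begin{equation}
\frac{dp_\tau}{d\lambda}=\frac{c\,p_\tau}{p(T)\log(1/q_\tau)}.
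\end{equation}
By \eqref{EQ_Envelope} and \eqref{EQ_Key}, the total derivative of $h_\lambda(p_S)$ with respect to $\lambda$ is non-positive, and it is zero for $S=T$. So, as $\lambda$ decreases, $h_\lambda(p)$ is constant and no $h_\lambda(p_S)$ falls.

The masses fall, so they stay bounded above. For each pair $S$, the loss $L(p_S)\geq h_\lambda(p_S)$ stays above a positive constant, so the masses also stay away from zero. The solution therefore continues for all smaller $\lambda>0$, and converges to a positive vector $p'$ as $\lambda\to0$. Finally $h_\lambda$ increases to $L$, uniformly on compact sets by Dini's theorem. Passing to the limit completes the proof.
\end{proof}

\subsection*{Proof of Lemma \ref{LEM_Critical}}
\begin{proof}
\emph{The construction.} Let $r=2^{k+2}$. Start with a grid with rows $0,\ldots,N$ and columns $\Z_r\cup\{*\}$. We shall declare some cells to be \emph{holes}, and \emph{join} some of the others in pairs. To \emph{link} $(x,y)$ to $(x',y')$ is to make both of them holes and to join $(x,y')$ with $(x',y)$.
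\begin{enumerate}
\item For $1\leq i<N$, link $(i-1,i)$ to $(i+1,i+1)$.
\item Make $(i,*)$ a hole for $1\leq i\leq N$, and join $(0,*)$ with $(1,1)$.
\item Call row $j$ \emph{inner} if $2\leq j\leq N-2$. It has so far used the columns $j-1,\ldots,j+2$ and $*$. Order its $r-4$ \emph{spare} columns as $y_1,y_1',y_2,y_2',\ldots$. Add a new row $j'$, and link $(j,y_i)$ to $(j',y_i')$ for every $i$.
\end{enumerate}
Take $N$ large, and choose the orderings so that every residue modulo $r$ occurs with every ordering of its spare columns in at least $M+16$ inner rows. No cell is used twice.

Let $T$ be the set of cells that are not holes. An inner row has $r/2=2^{k+1}$ of these, all joined. Label them by $\{0,1\}^{k+1}$ so that the two cells from the first step lie in one facet. The opposite facet is the $k$-cube of that row. The lines are the columns, the joined pairs, the rows that are not inner, and the edges of the $(k+1)$-cube on each inner row. Two lines share at most one point.

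\emph{From entropies to squares.} We use the duality between entropy and Brascamp--Lieb inequalities \cite{cce} in a direct form. Normalise $p$. For a cell $\tau$, let $p_x$ and $p_y$ be the masses of its row and column. Let $z$ be its joined pair, or $\{\tau\}$ if it is not joined, and let $p_z$ be the mass of $z$. By \eqref{EQ_Han},
\begin{equation}
\label{EQ_Gamma}
\Gamma(p)\leq\sum_\tau p_\tau\log\frac{p_xp_yp_z}{p_\tau^2},
\end{equation}
with equality if $p$ is constant on each inner row.

For positive unit vectors $f$ on the rows and $g$ on the columns, put $w_\tau=f_xg_y$, $s_z=\sum_{\tau\in z}w_\tau$ and $\tilde p_\tau=w_\tau s_z$. Then $\sum\tilde p_\tau=\sum_zs_z^2$. This differs from $1$ by $-w^2$ for each hole and $+2w_\tau w_{\tau'}$ for each joined pair. A link thus contributes $-(f_xg_y-f_{x'}g_{y'})^2$. Hence $\sum\tilde p_\tau=1+b-\Sigma$, where $\Sigma$ is the sum of the squares from the third step and
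\begin{gather}
b=2g_*f_0f_1g_1-\sum_{i=1}^{N-1}e_i^2-g_*^2\sum_{i=1}^Nf_i^2,\\
e_i=f_{i-1}g_i-f_{i+1}g_{i+1}.\notag
\end{gather}

\emph{Property 1.} Before normalising, take $g_*=1/N$ and all other entries of $f$ and $g$ equal to $1$. Then $\Sigma=0$ and $b=1/N$, so $b>0$ after normalising too. The distribution $p^*=\tilde p/(1+b)$ is constant on inner rows. By Gibbs' inequality, replacing $p_xp_y$ by $w_\tau^2$ cannot increase the right side of \eqref{EQ_Gamma}. This gives $\Gamma(p^*)\geq\log(1+b)>0$.

\emph{Property 2.} Now let $f_x=\sqrt{p_x}$ and $g_y=\sqrt{p_y}$. The logarithm in \eqref{EQ_Gamma} equals
\begin{equation}
\log\frac{\tilde p_\tau}{p_\tau}+\log\frac{w_\tau/s_z}{p_\tau/p_z}.
\end{equation}
The second term has non-positive mean. Applying $\log t\leq2\sqrt t-2$ to the first gives
\begin{equation}
\label{EQ_Hellinger}
0<\Gamma(p)\leq b-\Sigma-\sum_\tau\big(\sqrt{p_\tau}-\sqrt{\tilde p_\tau}\big)^2.
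\end{equation}

For $0\leq j<N$, a telescoping sum shows that $f_0f_1g_1=f_jf_{j+1}g_{j+1}+\sum_{i=1}^jf_ie_i$. Therefore
\begin{align}
b&\leq2g_*f_{j+1}f_jg_{j+1}-g_*^2f_{j+1}^2-\sum_{i=1}^j(e_i-g_*f_i)^2\notag\\
&\leq(f_jg_{j+1})^2.
\end{align}
Fix a residue class of $j$ for which $g_{j+1}$ is least. Every inner row in this class has $f_jg_y\geq\sqrt b$ for all $y\in\Z_r$.

We claim that $g$ varies by a factor of less than $2$ on the spare columns of this class. If not, some ordering has $g_{y_1}\geq2g_{y_1'}$ and $g_{y_2}\leq g_{y_2'}$. Take a row $j$ with this ordering. If the squares of its first two links were both below $b/16$, we would have $f_{j'}>\frac32f_j$ from the first and $f_{j'}<\frac54f_j$ from the second. So each such row contributes at least $b/16$ to $\Sigma$. There are at least $16$ of them, contradicting \eqref{EQ_Hellinger}.

On the $k$-cube of an inner row $j$ in this class, the values of $\tilde p$ are $f_jg_{y_i'}(f_jg_{y_i'}+f_{j'}g_{y_i})$. They are at least $b$, and by the claim they vary by a factor of at most $4$. By \eqref{EQ_Hellinger}, at most three cells have $|\sqrt{p_\tau}-\sqrt{\tilde p_\tau}|\geq\sqrt b/2$. At least $M$ cubes of the class avoid these cells, and on them $\frac14\tilde p\leq p\leq\frac94\tilde p$. Since $b\geq\Gamma(p)$, they satisfy \eqref{EQ_GoodCube}.
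\end{proof}

\subsection*{Proof of Lemma \ref{LEM_Split}}
\begin{proof}
\emph{Property 1.} The ideal $J_0$ of $X_0$ and the $X_\tau$ now consists of the atoms that meet $C$ and at least two of the sets $\{\tau\}\times V$. Associate with $o_{\ell,w}$ the set $K_{\ell,w}$, and with $o_\ell$ the block of $Y_\ell$. Two outcomes over different points lie together in at most one of these sets. The argument for proposition \ref{PROP_Formula} therefore finds a triple of $J$ in every atom of $J$, unless the atom lies inside some $K_{\ell,w}$. In that case it contains a marked outcome over each end of $\ell$, and these form a triple of $J$ with $o_{\ell,w}$.

\emph{Property 2.} For a tested line $(\tau,\tau')$, let $a_w,b_w$ be the masses of the parts of $K_{\ell,w}$ over $\tau$ and $\tau'$. Let $a'_w,b'_w$ be the masses of their marked subsets, and $c_w$ the mass of $o_{\ell,w}$. The proof of \eqref{EQ_Formula} goes through by the merging identity. Inclusion--exclusion over the two blocks in $K_{\ell,w}$ replaces $E_{c_\ell}(p_\ell)$ by $\sum_wR_w$, where
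\begin{multline}
R_w=E_{c_w}(a_w-a'_w,b_w)+E_{c_w}(a_w,b_w-b'_w)\\
-E_{c_w}(a_w-a'_w,b_w-b'_w).
\end{multline}
Given masses on the reversal, take $u_\tau=u$ for all $\tau$ and $c_w=u(\alpha^{-1}w)\,c_\ell$. Zero defect means that $a'_wb'_w=0$ and that $(a_w,b_w,c_w)$ is proportional to $(p_\tau,p_{\tau'},c_\ell)$. By homogeneity, $\sum_wR_w=E_{c_\ell}(p_\ell)$.

\emph{Estimates for two points.} Fix $\lambda>0$, and write $h=h_\lambda$ and $\kappa=h(1,1)$. By \eqref{EQ_Envelope} and Euler's identity,
\begin{equation}
\label{EQ_Pair}
h(a,b)=a\log\Big(1+\frac{b\zeta}a\Big)+b\log\Big(1+\frac{a\zeta}b\Big),
\end{equation}
where $\zeta=c/(a+b+c)$ at the maximising $c$. The two terms are $a\,\partial_ah$ and $b\,\partial_bh$. For $t\geq1$ and $0\leq\zeta\leq1$ we have $\log(1+t\zeta)\geq t\log(1+\zeta/t)$, as differentiation in $\zeta$ shows. Hence $a\,\partial_ah\geq h/2$ for $a\leq b$. Integrating from $a$ to $b$, and using monotonicity for the lower bound, we get
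\begin{equation}
\label{EQ_Sandwich}
\kappa\min(a,b)\leq h(a,b)\leq\kappa\sqrt{ab}.
\end{equation}

Next, $E_c(a,b)=L(a,b)+L(a,c)+L(b,c)-L(a,b,c)$. With $(x_1,x_2,x_3)=(a,b,c)$, its second differential is
\begin{equation}
-\sum_{i<j}x_ix_j\Big(\frac1{x_i+x_j}-\frac1{a+b+c}\Big)\Big(\frac{dx_i}{x_i}-\frac{dx_j}{x_j}\Big)^2.
\end{equation}
Let $G(x)=h(x,1-x)$, with maximiser $c(x)$. Then $G''(x)$ is this form evaluated in the direction $(1,-1,c'(x))$. Keeping only the term $i=1$, $j=2$ gives $-G''\geq\zeta/(x(1-x))$. By \eqref{EQ_Pair} and \eqref{EQ_Sandwich}, $\zeta\geq G\geq\kappa x(1-x)$. Thus
\begin{equation}
\label{EQ_Concave}
G''\leq-\kappa\quad\text{on }(0,1),
\end{equation}
and $G$ is continuous on $[0,1]$ by \eqref{EQ_Sandwich}.

\emph{Property 3.} Choose $\lambda$ as in the proof of theorem \ref{THM_Reversal}. It suffices to show, for a tested line with point masses $a,b$, that
\begin{equation}
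\label{EQ_Goal}
\sum_w(R_w-\lambda c_w)\leq h(a,b)-\sigma_\ell.
\end{equation}
Put $m_w=a_w+b_w$, and ignore any $w$ with $m_w=0$. The mixed derivative of $E_c(x,y)$ in $x$ and $y$ is $c/((x+y)(x+y+c))$, so
\begin{equation}
R_w\leq E_{c_w}(a_w,b_w)-\frac{a'_wb'_wc_w}{m_w(m_w+c_w)}.
\end{equation}
The derivative of $E_{c_w}(ta_w,tb_w)$ in $t$ has the form \eqref{EQ_Pair} with $\zeta=c_w/(tm_w+c_w)$. For $t\geq1/2$ it is at most $2m_wc_w/(m_w+c_w)$. With $\theta_w=1-a'_wb'_w/(2m_w^2)\geq7/8$, it follows that
\begin{equation}
R_w\leq E_{c_w}(\theta_wa_w,\theta_wb_w)\leq\theta_wh(a_w,b_w)+\lambda c_w.
\end{equation}

Let $d_1$ and $d_2$ be the two sums in \eqref{EQ_Defect}. By \eqref{EQ_Concave} and the Cauchy--Schwarz inequality,
\begin{align}
h(a,b)-\sum_wh(a_w,b_w)&\geq\frac\kappa2\sum_wm_w\Big(\frac{a_w}{m_w}-\frac a{a+b}\Big)^2\notag\\
&\geq\frac{\kappa\,a^2b^2d_1^2}{2(a+b)^3}.
\end{align}
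By \eqref{EQ_Sandwich} and H\"older's inequality,
\begin{align}
\sum_w(1-\theta_w)h(a_w,b_w)&\geq\frac\kappa2\sum_w\frac{\min(a'_w,b'_w)^3}{m_w^2}\notag\\
&\geq\frac{\kappa\min(a,b)^3d_2^3}{2(a+b)^2}.
\end{align}
As $d_1\leq2$, these two bounds add up to at least
\begin{equation}
\frac{\kappa\min(a,b)^3}{32\max(a,b)^2}\,(d_1^3+d_2^3).
\end{equation}
Since $d_1^3+d_2^3\geq d_\ell^{\,3}/4$, this proves \eqref{EQ_Goal}.
\end{proof}

\subsection*{Proof of Theorem \ref{THM_Hard}}
\begin{proof}
We use two standard results. First, there are constants $D$ and $\gamma>0$ for which the following is NP-hard \cite{almss,py}. Given an integer $s$ and a graph of maximum degree at most $D$ on $[\nu]=\{1,\ldots,\nu\}$, decide whether it has an independent set of size $s$, or has none of size at least $s-\gamma\nu$. By adding isolated vertices and adjusting $s$ and $\gamma$, we may take $\nu$ to be a square.

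Second, for square $\nu$ there are boundedly many efficiently computable permutations $\pi$ of $[\nu]$ with $\sum_\pi|\pi(S)\setminus S|\geq\varepsilon_0|S|$ whenever $|S|\leq\nu/2$, where $\varepsilon_0>0$ is absolute \cite{gg}. Apply this to the level sets of a distribution $\bar u$ on either side of a median. It shows that the $\ell_1$ distance from $\bar u$ to the uniform distribution is $O(\sum_\pi\|\bar u-\bar u\circ\pi\|_1)$. As in \cite{py}, expansion serves to enforce consistency.

\emph{The reduction.} Let $V=[\nu]\times\{0,1\}$. We use the following tests, with no marks unless stated.
\begin{enumerate}
\item For each expanding permutation $\pi$, take $\alpha(v,i)=v$ and $\beta(v,i)=\pi(v)$.
\item Partition the edges of the graph greedily into $2D$ matchings, and regard each as an involution $\pi$. Take $\alpha,\beta$ as above, and $A=B=\{(v,1):\pi(v)\neq v\}$.
\item Take $\alpha(v,i)=i$, and let $\beta(v,i)$ be $1$ if $v\leq s$ and $0$ otherwise.
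\end{enumerate}
Their number is bounded. Fix $k$ so that a cube of dimension $k-1$ has at least this many edges outside a spanning tree. Take the line system of lemma \ref{LEM_Critical} for this $k$ and a constant $M\geq8$ chosen below. Divide each of its $k$-cubes into two opposite facets. On each facet, put the test $\alpha=\beta=\mathrm{id}_V$ on the edges of a spanning tree, and put the tests above on distinct remaining edges.

The output is the split reversal. It has $O(\nu)$ outcomes and at most $n_0=1+|T|+2|\LL|$ variables, and its ideal is generated in degree three. Repeating a variable does not change the ideal, so any $n\geq n_0$ can be reached.

\emph{A large independent set gives $I\geq\delta$.} Let $S$ be independent of size $s$, and let $u$ be uniform on the pairs $(v,\mathbf 1_S(v))$. Every test has zero defect at $u,u$. The line system is not valid, so by theorem \ref{THM_Reversal} its reversal has co-information $\delta>0$ under some distribution. This $\delta$ does not depend on the graph. By lemma \ref{LEM_Split}, the split reversal attains it.

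\emph{Positive co-information gives a large independent set.} Suppose that $I>0$ for some positive masses. Take $\lambda$ from lemma \ref{LEM_Split} and $p'$ from theorem \ref{THM_Comparison}. Define the \emph{slack} of a line as
\begin{equation}
L(p'_\ell)-h_\lambda(p_\ell)+\sigma_\ell\geq\sigma_\ell\geq0.
\end{equation}
By \eqref{EQ_SplitBound}, the total slack is less than $\Gamma(p')$. So $\Gamma(p')>0$, and $M$ disjoint cubes satisfy \eqref{EQ_GoodCube} for $p'$. One of them, $Q$, has total slack at most $\Gamma(p')/M\leq4m/M$, where $m=\min_Qp'$.

We now return from $p'$ to $p$. Put $\kappa=h_\lambda(1,1)$. For any two points of $Q$, adjacent or not, theorem \ref{THM_Comparison} and \eqref{EQ_Sandwich} give
\begin{equation}
\kappa\min(p_\tau,p_{\tau'})\leq L(36m,36m)\leq50m.
\end{equation}
So at most one point of $Q$ has $\kappa p_\tau>50m$. Work in one of the two facets that contains no such point. Each edge $\ell=\{\tau,\tau'\}$ of this facet has slack at most $m/2$, whence
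\begin{equation}
\kappa\sqrt{p_\tau p_{\tau'}}\geq h_\lambda(p_\ell)\geq L(m,m)-m/2\geq m/2.
\end{equation}
Thus $m/200\leq\kappa p_\tau\leq50m$ throughout the facet. From \eqref{EQ_Sigma} and $\sigma_\ell\leq4m/M$, every test on it has defect $O(\eta)$, where $\eta=M^{-1/3}$. Here and below, implied constants are independent of $M$ and of the graph.

By the spanning tree, all the $u_\tau$ on the facet are within $O(\eta)$ in $\ell_1$ of one of them, which we call $u$. The defect is Lipschitz, so every test has defect $O(\eta)$ at $u,u$. The first tests show that the marginal $\bar u$ of $u$ on $[\nu]$ is within $O(\eta)$ of uniform. The third then gives $\sum_vu(v,1)\geq s/\nu-O(\eta)$. The second give\begin{equation}
\sum_{\text{edges }vv'}\min\{u(v,1),u(v',1)\}=O(\eta).
\end{equation}
For each edge, delete an endpoint with the smaller value of $u(\cdot,1)$. The remaining vertices are independent and have $\bar u$-mass at least $s/\nu-O(\eta)$. Their number is therefore at least $s-O(\eta)\nu$.

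Choose $M$ so large that this error is below $\gamma\nu$, and that $\bar u$ is within $1/4$ of uniform. A graph with no independent set of size at least $s-\gamma\nu$ then produces a purely synergistic system.
\end{proof}

\subsection*{Proof of Corollary \ref{COR_Certificates}}
\begin{proof}
Suppose that an ideal generated in degree three has positive measure for some distribution. Then it has a generator, and the uniform distribution on that generator gives negative measure. So the systems of the first kind in theorem \ref{THM_Hard} take both signs, while those of the second kind are purely synergistic. Both properties are therefore coNP-hard. Certificates as described would place them in NP.
\end{proof}

\subsection*{Proof of Corollary \ref{COR_Nonlocal}}
\begin{proof}
Apply the reduction to the edgeless graph on $[\nu]$, with $s=\nu$. The resulting system has $O(\nu)$ outcomes and is not purely synergistic.

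Suppose that $I>0$ for a distribution on fewer than $\nu/2$ outcomes. Its outcomes in $T\times V$ involve a non-empty set $S$ of fewer than $\nu/2$ vertices. Perturb it to positive masses, keeping $I>0$, so that every $u_\tau$ gives $S\times\{0,1\}$ mass more than $3/4$. The proof of theorem \ref{THM_Hard} shows that the vertex marginal of some $u_\tau$ is within $1/4$ of uniform, a contradiction.
\end{proof}

\end{document}
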